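\documentclass[11pt]{article}
\usepackage[a4paper,margin=2cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\rc}{\mathrm{rc}}
\newcommand{\MQ}{\mathcal{M}_Q([-1,1])}
\DeclareMathOperator{\vect}{vec}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Tr}{Tr}

\title{A minimax truncation order estimator for multivariate spatial regression using signatures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\hrule
\section*{Abstract}
We study the choice of the signature truncation order in the multivariate spatial autoregressive model of Frévent and Dabo. We show that their least squares rule can be inconsistent, and we replace it with an estimator whose error bound depends neither on the dimension of the paths nor on the true order. With $n$ spatial units and at most $k$ neighbors, the smallest gap between the true order and the lower ones that can be detected uniformly in the dimension is of order $n^{-2/3}+\min(k^2/n,n^{-1/2})$. For a stable model with a univariate response, $k^2$ becomes $k$. For a gap $\delta$ above this threshold, the optimal error exponent is of order $\min(n\delta,n^2\delta^3)$, and our estimator attains it. \\[0.2cm]
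\textbf{Keywords:} Functional data, Minimax rate, Order selection, Signature, Spatial regression \vspace{0.5cm}
\hrule

\section{Introduction}

When the covariate of a regression is a curve, it must be summarized by finitely many features. The signature (Chen, 1957; Lyons et al., 2007) provides a nested family of such summaries, indexed by a truncation order $m$. For a path in $\mathbb{R}^P$ there are $s_P(m)=P+\dots+P^m$ features, so the choice of $m$ matters. For independent observations, Fermanian (2022) proved that penalized least squares finds the true order $m^*$, and Zeng and Jiang (2025) used a similar rule in logistic regression. Horvath et al. (2026) treated the different question of how fast the truncation error decays. \\

Signatures were brought into spatial autoregression by Frévent (2025a), and by Frévent and Dabo (2024) for a response in $\mathbb{R}^Q$. Let $\widehat L(m)$ and $L(m)$ be the minimal empirical and expected squared errors at order $m$, and let $\sigma^2$ be the total variance of the noise. Frévent and Dabo define $\widehat m$ as the smallest minimizer of $\widehat L(m)+K_{\rm pen}n^{-\kappa}\sqrt{s_P(m)}$, with $0<\kappa<1/2$. Their main result (Theorem 2 of their paper) states that
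\begin{equation}\label{eq:FD}
\Pp(\widehat m\ne m^*)\le 148m^*\exp\Big\{-\frac{K_4}{16}n[L(m^*-1)-\sigma^2]^2\Big\}+74\sum_{m>m^*}\exp\{-K_3s_P(m)n^{1-2\kappa}\}
\end{equation}
for $n$ large enough. In particular, the gap $L(m^*-1)-\sigma^2$ has to exceed a multiple of $n^{-\kappa}\sqrt{s_P(m^*)}$. They also ask for an estimator that is robust to the dimension. We know of no later finite-sample guarantee for this problem. Frévent (2025b) notes that least squares ignores the endogeneity of the spatial lag, and selects the order by validation. \\

In this paper we determine the best bound that holds uniformly in the dimension. We construct an estimator whose guarantee involves neither $P$ nor $m^*$. For a fixed gap, its two error exponents are linear in the gap and of order $n^{1-\kappa}$, whereas those in \eqref{eq:FD} are quadratic in the gap and of order $n^{1-2\kappa}$. It detects gaps down to $n^{-2/3}$ on sparse graphs, and it allows unbounded responses and arbitrarily dependent covariates. Matching lower bounds show how the number of neighbors changes the rate, and that the change comes earlier for a multivariate response than for a univariate one. A new estimator and a change of assumptions are both needed: we show that \eqref{eq:FD} is false as stated, and that no estimator is consistent under its hypotheses alone. \\

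Several ingredients are classical. Spatially lagged covariates were used as instruments by Kelejian and Prucha (1998), and quadratic moments by Lee (2007). Testing a projected structural residual goes back to Anderson and Rubin (1949). Liu and Lee (2013) corrected the bias caused by many spatial instruments, and Gupta and Qu (2021) gave asymptotic specification tests under spatial dependence. The exponent $2/3$ comes from the usual calculation for signal detection in an ellipsoid (Baraud, 2002; Ingster and Suslina, 2003), and testing a convex null hypothesis was studied by Blanchard et al. (2018). Our univariate lower bound is a quantitative form of the reflection problem (Manski, 1993; Kelejian et al., 2006). The main new steps are an entrywise $\ell_1$ bound for the estimated spatial precision matrix and a multivariate lower bound built on projective planes. \\

Section \ref{sec:sig} fixes the notation for signatures. Section \ref{sec:model} contains the model, the estimator and the theorems. The two counterexamples are in Section \ref{sec:counter}, and Section \ref{sec:disc} discusses the scope of the results. The theorems are proved in the appendices.

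\section{Signature of a path}\label{sec:sig}

All paths are continuous maps $\mathcal X:[0,1]\to\mathbb R^P$ with finite total variation $\|\mathcal X\|_{TV}$. They start at $0$, and their last coordinate is time.

\begin{definition}
For $I=(i_1,\dots,i_j)\in\{1,\dots,P\}^j$, let
$$S^I(\mathcal X)=\int_{0<t_1<\dots<t_j<1}\mathrm d\mathcal X^{(i_1)}(t_1)\cdots\mathrm d\mathcal X^{(i_j)}(t_j).$$
The row vector $S^m(\mathcal X)\in\mathbb R^{s_P(m)}$ lists these coefficients for $1\le j\le m$.
\end{definition}

The coefficients of order $j$ form a vector of Euclidean norm at most $\|\mathcal X\|_{TV}^j/j!$ (Lyons et al., 2007). When $\|\mathcal X\|_{TV}\le K_{\mathcal X}$, our upper bounds use only that this norm is at most
$$\nu_j=2K_{\mathcal X}^j/j!.$$
They therefore hold for centered signatures too.

\section{The multivariate signatures-based spatial regression model}\label{sec:model}

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean or Frobenius norm and scalar product, and $\|\cdot\|_\op$ for the operator norm. For a matrix $M$, $|M|_1$ and $|M|_\infty$ are the sum and the maximum of the absolute entries, and $\|M\|_\rc$ is the largest absolute row or column sum. The last norm is submultiplicative and dominates $\|\cdot\|_\op$, and both $|MM'|_\infty$ and $|M'M|_\infty$ are at most $\|M\|_\rc|M'|_\infty$. The function $\sign$ acts entrywise, with $\sign0=0$. The $e_a$ are canonical basis vectors, and $\MQ$ is the set of $Q\times Q$ matrices with entries in $[-1,1]$.

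\subsection{The model}

We observe paths $\mathcal X_1,\dots,\mathcal X_n$, where $n\ge2$, and an $n\times Q$ response matrix
\begin{equation}\label{eq:model}
\bm Y=W\bm YR^*+\bm S^{m^*}\beta^*+\bm\varepsilon .
\end{equation}
Here $W$ is a known weight matrix, $R^*\in\MQ$, $m^*\ge1$, and $\bm S^m$ has rows $S^m(\mathcal X_i)$. The rows $\varepsilon_i$ of $\bm\varepsilon$ are i.i.d., centered, with covariance $\Sigma$, and independent of $\bm{\mathcal X}=(\mathcal X_i)_i$. As in the theorem of Frévent and Dabo, there is no separate intercept and we assume $(\mathcal H_\alpha)$: $\|\beta^*\|\le\alpha$, for some $\alpha>0$. For some $K_{\mathcal X}>1$, $\gamma\ge2$ and $1\le k\le n$, we also assume $(\mathcal H_\gamma)$:
\begin{itemize}
\item[i.] $\|\mathcal X_i\|_{TV}\le K_{\mathcal X}$ for all $i$;
\item[ii.] $\Sigma\succeq\gamma^{-1}I$ and $\E e^{\langle v,\varepsilon_i\rangle}\le e^{\gamma\|v\|^2/2}$ for all $v$;
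\item[iii.] $\|W\|_\rc\le\gamma$ and $\|A_{R^*}^{-1}\|_\rc\le\gamma$, where $A_R=I_{nQ}-R^\top\otimes W$;
\item[iv.] each row and each column of $W$ has at most $k$ nonzero entries.
\end{itemize}
Condition iii is the usual one in spatial econometrics (Kelejian and Prucha, 1998). Condition iv is empty when $k=n$. A better rate holds in the stable univariate case,
\begin{center}
$(\mathcal H_1)$: $Q=1$, $W_{i,j}\ge0$, $W_{i,i}=0$, $\sum_jW_{i,j}\le1$ and $|R^*|\le1-1/\gamma$.
\end{center}
We put $k_*=k$ when $(\mathcal H_1)$ is assumed and $k_*=k^2$ otherwise, and we define
$$\delta_n=n^{-2/3}+\min\big(k_*/n,\ n^{-1/2}\big).$$
\emph{Throughout, $c$, $C$ and $C_0$ are positive constants that depend only on $(Q,\alpha,\gamma,K_{\mathcal X})$.} The values of $c$ and $C$ may change from line to line.

Frévent and Dabo identify $m^*$ as the first order at which $\E[\bm Y-W\bm YR\mid\bm{\mathcal X}]=\bm S^m\beta$ for some admissible $(R,\beta)$. Accordingly, let
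\begin{equation}\label{eq:gap}
\Delta(m)=\min_{R\in\MQ,\ \|\beta\|\le\alpha}\ \frac1n\big\|\E[\bm Y-W\bm YR\mid\bm{\mathcal X}]-\bm S^m\beta\big\|^2 .
\end{equation}
This function is nonincreasing and vanishes at $m^*$. The \emph{gap} is $\Delta=\Delta(m^*-1)$, with $\Delta=+\infty$ if $m^*=1$. Theorem \ref{th:iid} relates it to $L(m^*-1)-\sigma^2$. Here $\sigma^2=\Tr\Sigma$, and $\widehat L(m)$ and $L(m)$ are the minima, over the same $(R,\beta)$, of $n^{-1}\|\bm Y-W\bm YR-\bm S^m\beta\|^2$ and of its expectation.

\subsection{Estimation}\label{sec:est}

Let $y=\vect\bm Y$, $K_m=I_Q\otimes\bm S^m(\bm S^m)^\top$, $K_0=0$ and $K_\infty=\lim_mK_m$. Let $\mathcal R$ be the compact set of those $R\in\MQ$ that meet the conditions imposed on $R^*$. The estimator has two tuning parameters, $\ell\ge1$ and $\tau>0$. \\

\noindent\textit{\textbf{Step 1: Instruments.}} Cut $\MQ$ into cubes of side at most $1/(2Q^2\gamma^2)$, using at most $C$ cubes. Let $\mathcal N$ contain one point of $\mathcal R$ from each cube that meets $\mathcal R$. Denote the matrices $e_ae_b^\top\otimes W$ by $\Lambda_1,\dots,\Lambda_{Q^2}$. For $R\in\mathcal N$ and a word $w=(u_1,\dots,u_j)\in\{1,\dots,Q^2\}^j$ with $j\ge0$, set
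$$M_{R,w}=\gamma^{-2j-1}A_R^{-1}\Lambda_{u_1}A_R^{-1}\cdots\Lambda_{u_j}A_R^{-1},\qquad p_w=(2Q^2)^{-j},$$
$$\mathbb K=\sum_{R\in\mathcal N}\sum_wp_wM_{R,w}K_\infty M_{R,w}^\top .$$
Let $\Pi$ be the orthogonal projector on the eigenspaces of $\mathbb K$ with eigenvalues above $\ell$, and let $\Pi^\perp=I-\Pi$. \\

\noindent\textit{\textbf{Step 2: Spatial covariance.}} Let $\Theta=\mathcal R\times\{\Sigma':\gamma^{-1}I\preceq\Sigma'\preceq\gamma I\}$. For $\theta=(R,\Sigma')\in\Theta$, put
$$\Gamma_\theta=A_R^{-1}(\Sigma'\otimes I_n)A_R^{-\top},\qquad\Omega_\theta=\Gamma_\theta^{-1}.$$
Let $\mathcal W=\{I_n,W,W^\top,W^\top W\}$ and $\mathcal V=\{e_ae_b^\top\otimes V:a,b\le Q,\ V\in\mathcal W\}$. Fix a $1/2$-net $\mathcal N'$ of the unit sphere of $(\operatorname{span}\mathcal W,|\cdot|_1)$ with at most $5^4$ points. Define
$$\mathcal U=\begin{cases}\{I_n,\ \sign(W+W^\top)\}&\text{under }(\mathcal H_1),\\ \{e_ae_b^\top\otimes\sign V:a,b\le Q,\ V\in\mathcal N'\}&\text{otherwise.}\end{cases}$$
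Let $\widehat\Gamma=\Gamma_{\widehat\theta}$, where $\widehat\theta$ is a measurable minimizer over $\Theta$ of
$$J(\theta)=\max_{T\in\mathcal U,\ V,V'\in\mathcal V}\big|\big\langle VTV',\ \Pi^\perp(yy^\top-\Gamma_\theta)\Pi^\perp\big\rangle\big| .$$

\noindent\textit{\textbf{Step 3: Truncation order.}} With $B_{m,\lambda}=(I+K_m/\lambda)^{-1}$, define
\begin{equation}\label{eq:stat}
\widehat\Delta(m)=\frac1n\inf_{R\in\MQ}\ \sup_{\lambda\ge\ell}\Big\{\big\langle\Pi A_R^\top B_{m,\lambda}A_R\Pi,\ yy^\top-\widehat\Gamma\big\rangle-\lambda\alpha^2\Big\},
\end{equation}
$$\widetilde m=\inf\{m\ge1:\widehat\Delta(m)\le\tau\}.$$

\begin{remark}
Without $\widehat\Gamma$, the expression in braces is the Lagrange dual of a Ridge regression of $A_R\Pi y$ on the signatures. The projector $\Pi$ loses a squared signal of order $\ell$ and keeps $O(n/\ell)$ noise directions. Subtracting $\widehat\Gamma$ removes the mean contribution of these directions and leaves a fluctuation of order $\sqrt{n/\ell}$. The two errors balance at $\ell=n^{1/3}$. Step 2 is accurate enough for this correction once $\ell$ exceeds a multiple of $k_*$, and the correction is unnecessary once $\ell\ge\sqrt n$. This accounts for the three terms of $\delta_n$.
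\end{remark}

\subsection{Theoretical guarantees}

For $u>0$, let $\psi(u)=\min(nu,\ n\ell u^2)$.

\begin{theorem}\label{th:upper}
Assume $(\mathcal H_\alpha)$ and $(\mathcal H_\gamma)$. There is a constant $C_0$ such that, if $\ell\ge C_0n\delta_n$ and $\tau\ge C_0\ell/n$, then
\begin{align*}
\Pp(\widetilde m>m^*\mid\bm{\mathcal X})&\le Ce^{-c\psi(\tau)},\\
\Pp(\widetilde m<m^*\mid\bm{\mathcal X})&\le Ce^{-c\psi(\Delta)}\qquad\text{whenever }\Delta\ge4\tau .
\end{align*}
\end{theorem}

To compare with \eqref{eq:FD}, take $0<\kappa<1/2$, $\tau=n^{-\kappa}$ and $\ell=n\tau/C_0$. For every $k$, $P$ and $m^*$, as soon as $n^{1/2-\kappa}\ge C$ and $\Delta\ge4n^{-\kappa}$,
\begin{equation}\label{eq:compare}
\Pp(\widetilde m\ne m^*\mid\bm{\mathcal X})\le Ce^{-cn\Delta}+Ce^{-cn^{1-\kappa}}.
\end{equation}
When $k_*\le n^{1/3}$, one may also take $1/2\le\kappa<2/3$. For $n$ large and $\Delta\ge4n^{-\kappa}$, the error is then at most $C\exp(-cn^{2-3\kappa})$. \\

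We now turn to optimality. Consider all models \eqref{eq:model} with deterministic covariates, of any dimension $P$, that satisfy $(\mathcal H_\alpha)$, $(\mathcal H_\gamma)$ and $\Delta\ge\delta$, together with $(\mathcal H_1)$ if $Q=1$. Thus $k_*=k$ for $Q=1$ and $k_*=k^2$ for $Q\ge2$. Let
$$\mathcal E_{n,k}(\delta)=\inf_{\check m}\ \sup\ \Pp(\check m\ne m^*),$$
where the supremum is over these models and the infimum is over all estimators based on $(\bm Y,\bm{\mathcal X},W)$.

\begin{theorem}\label{th:minimax}
Let $n\ge C$ and $1\le k\le n$.
\begin{itemize}
\item[(i)] If $\delta\le c\delta_n$, then $\mathcal E_{n,k}(\delta)\ge1/5$.
\item[(ii)] If $C\delta_n\le\delta\le c$, then
$$\exp\{-C\min(n\delta,n^2\delta^3)\}\le\mathcal E_{n,k}(\delta)\le\exp\{-c\min(n\delta,n^2\delta^3)\}.$$
The upper bound is attained by $\widetilde m$ with $\tau=\delta/4$ and $\ell=n\tau/C_0$.
\end{itemize}
\end{theorem}

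Spatial dependence therefore leaves the rate unchanged up to $k\asymp n^{1/3}$ when $Q=1$, but only up to $k\asymp n^{1/6}$ when $Q\ge2$. The multivariate problem is strictly harder for $n^{1/6}\ll k\ll n^{1/2}$. \\

The last result removes the conditioning. Let $\overline\Delta$ be defined like $\Delta$, with the squared norm in \eqref{eq:gap} replaced by its expectation. When $W=0$ and $m^*\ge2$, it equals $L(m^*-1)-\sigma^2$.

\begin{theorem}\label{th:iid}
In the setting of Theorem \ref{th:upper}, let the $\mathcal X_i$ be i.i.d.\ and $m^*\ge2$.
\begin{itemize}
\item[(i)] If $\overline\Delta\ge32\tau$, then $\Pp(\widetilde m\ne m^*)\le Ce^{-c\psi(\overline\Delta)}+Ce^{-c\psi(\tau)}$.
\item[(ii)] If the signatures are centered and $W$ has zero diagonal, then $\overline\Delta\ge c\,v_*[L(m^*-1)-\sigma^2]$, where $v_*$ is the smallest eigenvalue of the $Q\times Q$ covariance matrix of $S^{m^*}(\mathcal X_1)\beta^*$.
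\end{itemize}
\end{theorem}

\section{Two counterexamples}\label{sec:counter}

Besides $(\mathcal H_\alpha)$, the hypotheses of \eqref{eq:FD} are bounded responses, bounded total variation, weights in $[0,1]$, and a bounded number of nonzero weights in each row. Its proof treats the squared residuals of different units as independent, and takes $L(m)=\sigma^2$ for $m\ge m^*$. The spatial lag can invalidate both steps, and the conclusion as well.

\begin{proposition}
There is a model with i.i.d.\ covariates and $k=1$, satisfying these hypotheses and $(\mathcal H_\gamma)$, in which the right side of \eqref{eq:FD} tends to $0$ while $\Pp(\widehat m\ne m^*)\to1$.
\end{proposition}

\begin{proof}
Let $n$ be even and $Q=2$, and let $W$ be the adjacency matrix of a perfect matching $i\leftrightarrow i'$. With independent uniform signs $u_i,\eta_i,\eta_i'$, take
$$\mathcal X_i(t)=(u_it,t),\qquad\varepsilon_i=(\eta_i,\eta_i+\eta_i'),\qquad R^*=\operatorname{diag}(\rho,0),\qquad S^1(\mathcal X_i)\beta^*=u_ib^*,$$
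where $b^*=(1,-2)$ and $\rho>0$ is small. Thus $m^*=1$. Every signature coefficient is a constant or a multiple of $u_i$, and constants cannot lower the risk since all variables are centered. The nonconstant coefficients up to order $2$ are $u_i,u_i/2,u_i/2$. Hence $L(1)$ and $L(2)$ are the minima of
$$\E\|\varepsilon_i-Y_{i'}(R-R^*)-u_i(b-b^*)\|^2$$
over $R\in\MQ$ and, respectively, $\|b\|^2\le\alpha^2$ and $\|b\|^2\le3\alpha^2/2$. Here
$$Y_{i'}=\Big(\frac{u_{i'}+\eta_{i'}+\rho(u_i+\eta_i)}{1-\rho^2},\ -2u_{i'}+\eta_{i'}+\eta'_{i'}\Big).$$
Put $g=\rho/(1-\rho^2)$. Then $\E[u_iY_{i'}]=(g,0)$ and $\E[Y_{i'}^\top\varepsilon_i]=ge_1(1,1)$. The covariance $M$ of $Y_{i'}-u_i(g,0)$ is positive definite, also at $\rho=0$. The unique unconstrained minimizer is therefore
$$R^\circ=R^*+gM^{-1}e_1(1,1),\qquad b^\circ=b^*-t(1,1),\qquad t=g^2(M^{-1})_{1,1}>0,$$
and $\|b^\circ\|^2=5+2t+2t^2$. Fix $\rho$ so small that $R^\circ\in\MQ$, $\|b^\circ\|^2<15/2$ and $L(0)>\sigma^2$. The last condition can be met because $L(0)=\sigma^2+5$ at $\rho=0$, and it makes the right side of \eqref{eq:FD} tend to $0$.

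Choose $\sqrt5<\alpha<\|b^\circ\|$. The minimizer is then feasible at order $2$ but not at order $1$, so $L(2)<L(1)$. The law of large numbers for the $n/2$ independent pairs gives $\widehat L(m)\to L(m)$ for $m=1,2$. Both penalties tend to $0$, so $\Pp(\widehat m=1)\to0$.
\end{proof}

The second example shows why the columns of $W$ have to be controlled.

\begin{proposition}
Under the hypotheses of \eqref{eq:FD} alone, no estimator of $m^*$ is consistent.
\end{proposition}

\begin{proof}
Let $Q=1$ and $\alpha=2$, and let $G$ be a set of $n/2$ units that does not contain unit $1$. Take $\mathcal X_i(t)=(4\min(t,1-t)\bm 1_{i\in G},\,t)$, so that $S^1(\mathcal X_i)=(0,1)$ and $S^{(1,2)}(\mathcal X_i)=\bm 1_{i\in G}$. Let $W_{i,1}=\bm 1_{i\in G}$, let all other weights be $0$, and let the $\varepsilon_i$ be uniform signs.

The model with $R^*=1$ and $\beta^*=0$ has $m^*=1$. The model with $R^*=0$ and signal $\bm 1_{i\in G}$ has $m^*=2$ and $\Delta=L(1)-\sigma^2=1/4$. The two models produce the same data when $\varepsilon_1=1$. For any estimator, the two error probabilities thus add up to at least $1/2$.
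\end{proof}

\section{Discussion}\label{sec:disc}

The truncation order of model \eqref{eq:model} can be estimated with a guarantee that is free of the dimension, which answers the question raised by Frévent and Dabo (2024). Up to constants, we have found the detection threshold and the error exponent for every number of neighbors. \\

Our assumptions and theirs are not nested. We do not bound the responses or the number of neighbors, but we require a nondegenerate noise and the row and column bounds in iii. Optimality is meant uniformly in $P$: the lower bounds let $P$ grow with $n$, and smaller gaps may be detectable when $P$ is fixed. The estimator uses $\alpha$ and $\gamma$, and Step 2 is a nonconvex problem in at most $2Q^2$ variables. We have not optimized the constants or studied the numerical calibration of $\ell$ and $\tau$.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
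Anderson, T. W. and H. Rubin (1949). Estimation of the parameters of a single equation in a complete system of stochastic equations. \emph{Ann. Math. Statist.} 20.

Baraud, Y. (2002). Non-asymptotic minimax rates of testing in signal detection. \emph{Bernoulli} 8.

Blanchard, G., A. Carpentier and M. Gutzeit (2018). Minimax Euclidean separation rates for testing convex hypotheses in $\mathbb R^d$. \emph{Electron. J. Statist.} 12.

Chen, K.-T. (1957). Integration of paths, geometric invariants and a generalized Baker--Hausdorff formula. \emph{Ann. of Math.} 65.

de la Peña, V. H. and S. J. Montgomery-Smith (1995). Decoupling inequalities for the tail probabilities of multivariate $U$-statistics. \emph{Ann. Probab.} 23.

Fermanian, A. (2022). Functional linear regression with truncated signatures. \emph{J. Multivariate Anal.} 192.

Frévent, C. (2025a). A signature-based functional spatial autoregressive model. \emph{Electron. J. Statist.} 19.

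Frévent, C. (2025b). Investigating new, signature-based, spatial autoregressive models for functional covariates. arXiv:2511.22414.

Frévent, C. and I.-M. Dabo (2024). A multivariate spatial regression model using signatures. arXiv:2410.07899.

Gupta, A. and X. Qu (2021). Consistent specification testing under spatial dependence. arXiv:2101.10255.

Horvath, B., W. Su, W. Su, B. Wang and R. Zhang (2026). How fast do signatures learn? Statistical theory and applications for path regression. arXiv:2607.17865.

Ingster, Yu. I. and I. A. Suslina (2003). \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.

Kelejian, H. H. and I. R. Prucha (1998). A generalized spatial two-stage least squares procedure for estimating a spatial autoregressive model with autoregressive disturbances. \emph{J. Real Estate Finance Econ.} 17.

Kelejian, H. H., I. R. Prucha and Y. Yuzefovich (2006). Estimation problems in models with spatial weighting matrices which have blocks of equal elements. \emph{J. Regional Sci.} 46.

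Lee, L.-F. (2007). GMM and 2SLS estimation of mixed regressive, spatial autoregressive models. \emph{J. Econometrics} 137.

Liu, X. and L.-F. Lee (2013). Two-stage least squares estimation of spatial autoregressive models with endogenous regressors and many instruments. \emph{Econometric Rev.} 32.

Lyons, T. J., M. Caruana and T. Lévy (2007). \emph{Differential Equations Driven by Rough Paths}. Springer.

Manski, C. F. (1993). Identification of endogenous social effects: the reflection problem. \emph{Rev. Econ. Stud.} 60.

Meckes, M. W. (2004). Concentration of norms and eigenvalues of random matrices. \emph{J. Funct. Anal.} 211.

Rudelson, M. and R. Vershynin (2013). Hanson--Wright inequality and sub-Gaussian concentration. \emph{Electron. Commun. Probab.} 18.

Talagrand, M. (1995). Concentration of measure and isoperimetric inequalities in product spaces. \emph{Publ. Math. IHÉS} 81.

Tropp, J. A. (2015). An introduction to matrix concentration inequalities. \emph{Found. Trends Mach. Learn.} 8.

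Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

Zeng, P. and S. Jiang (2025). Adaptively truncated signature-based logistic regression for semi-parametric functional classification. arXiv:2507.06637.\par}

\appendix

\section{Proof of Theorem \ref{th:upper}}

We work conditionally on the covariates. Write $y=\bar y+\xi$, where
$$\bar y=A_{R^*}^{-1}\vect(\bm S^{m^*}\beta^*),\qquad\xi=A_{R^*}^{-1}\vect\bm\varepsilon.$$
The point $\theta^*=(R^*,\Sigma)$ lies in $\Theta$, and $\xi$ has covariance $\Gamma^*=\Gamma_{\theta^*}$. Put $\Omega^*=\Omega_{\theta^*}$ and $\widehat\Omega=\Omega_{\widehat\theta}$. The norms $\|A_R\|_\rc$, $\|\Gamma_\theta\|_\rc$ and $\|\Omega_\theta\|_\rc$ are at most $C$ on $\MQ$ and $\Theta$, and $\|\bar y\|\le C\sqrt n$. Expanding $\Omega_\theta=A_R^\top(\Sigma'^{-1}\otimes I_n)A_R$ shows that $\Omega_\theta$ is a linear combination of elements of $\mathcal V$ with coefficients bounded by $C$.

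We assume $\ell\ge C_0n\delta_n$ with $C_0\ge1$. In particular $\ell\ge n^{1/3}$ and $\log n\le C\ell$. The constants $C$ below do not depend on $C_0$. For $x\ge1$, set
$$\epsilon(x)=\ell+x+\sqrt{nx/\ell}.$$

\begin{lemma}[Hanson--Wright inequality]\label{lem:HW}
For a vector $v$, a matrix $M$ and $x\ge1$, each of the bounds
$$|\langle v,\xi\rangle|\le C\sqrt x\,\|v\|,\qquad|\langle M,\xi\xi^\top-\Gamma^*\rangle|\le C(\sqrt x\,\|M\|+x\|M\|_\op)$$
holds with probability at least $1-2e^{-x}$. The second also holds for the $L^x$ norm of its left side.
\end{lemma}

\begin{proof}
As $\|A_{R^*}^{-1}\|_\op\le\gamma$, we may replace $\xi$ by $\vect\bm\varepsilon$. The first bound is Chernoff's. For the second we follow Rudelson and Vershynin (2013), using the $Q\times Q$ blocks $M_{i,j}$ indexed by units. The centered diagonal terms are independent, with sub-exponential norms at most $C\|M_{i,i}\|_\op$, so Bernstein's inequality bounds their sum.

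The off-diagonal sum is four times the average, over subsets $I$ of the units, of $O_I=\sum_{i\in I,j\notin I}\varepsilon_iM_{i,j}\varepsilon_j^\top$. Let $g,g'$ be independent standard Gaussian vectors. Applying condition ii to the units in $I$, and then to the others, gives
$$\E e^{tO_I}\le\E e^{t\gamma g^\top M_{I,I^c}g'}\le e^{t^2\gamma^2\|M\|^2}\qquad\text{if }|t|\gamma\|M\|_\op\le1/2 .$$
Jensen's and Chernoff's inequalities give the tail bound. Integrating it gives the moment bound.
\end{proof}

\begin{lemma}\label{lem:Pi}
We have $\|\Pi^\perp\bar y\|^2\le C\ell$ and $\operatorname{rank}\Pi\le Cn/\ell$. Moreover, $|\Pi M\Pi|_\infty\le C\|M\|_\op/\ell$ for every matrix $M$.
\end{lemma}

\begin{proof}
We have $\|M_{R,w}\|_\rc\le1$, $\sum_wp_w=2$ and $|K_\infty|_\infty\le\sum_j\nu_j^2$. Hence $|\mathbb K|_\infty\le C$. Since $\Pi\preceq\mathbb K/\ell$, we get $\|\Pi e_i\|^2=\Pi_{i,i}\le C/\ell$ for all $i$. This proves the last two claims.

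Take $R\in\mathcal N$ in the cube of $R^*$. Then $A_{R^*}=A_R-\sum_ut_u\Lambda_u$ with $|t_u|\le1/(2Q^2\gamma^2)$. The Neumann series gives $A_{R^*}^{-1}=\gamma\sum_wc_wM_{R,w}$ with $|c_w|\le p_w$. The vector $f=\vect(\bm S^{m^*}\beta^*)$ satisfies $ff^\top\preceq\alpha^2K_\infty$. By the Cauchy--Schwarz inequality, for every $v$,
$$\langle v,\bar y\rangle^2\le2\gamma^2\sum_wp_w\langle v,M_{R,w}f\rangle^2\le2\gamma^2\alpha^2\,v^\top\mathbb Kv .$$
For $v=\Pi^\perp\bar y$, this yields $\|v\|^4\le2\gamma^2\alpha^2\ell\|v\|^2$.
\end{proof}

\begin{lemma}\label{lem:U}
Each $T\in\mathcal U$ satisfies $\|T\|_\rc\le4k_*$ and $\|T\|^2\le4nk_*$. For $\theta,\theta'\in\Theta$, the matrix $E=\Omega_\theta-\Omega_{\theta'}$ satisfies
$$|E|_1\le C\max_{T\in\mathcal U}|\langle T,E\rangle| .$$
\end{lemma}

\begin{proof}
The rows and columns of a matrix in $\operatorname{span}\mathcal W$ have at most $(k+1)^2$ nonzero entries, and those of $W+W^\top$ have at most $2k$. This gives the first claim.

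In the general case, the $n\times n$ blocks of $E$ lie in $\operatorname{span}\mathcal W$, and one of them, say $E'$, has $|E'|_1\ge|E|_1/Q^2$. If $E\neq0$, choose $V\in\mathcal N'$ within $1/2$ of $E'/|E'|_1$. Then $\langle\sign V,E'\rangle\ge|E'|_1/2$.

Under $(\mathcal H_1)$, write $\theta=(\rho,1/t)$, $\theta'=(\rho',1/t')$, $a=t-t'$ and $b=t\rho-t'\rho'$. Then
$$E=E_0+[(\rho+\rho')b-\rho\rho'a]\,W^\top W,\qquad E_0=aI-b(W+W^\top).$$
We have $|E_0|_1=n|a|+2|b||W|_1$ and $|W^\top W|_1=\sum_i(\sum_jW_{i,j})^2\le|W|_1\le n$. It follows that $|E-E_0|_1\le(1-1/\gamma)|E_0|_1$, and so
$$\langle\sign E_0,E\rangle\ge|E_0|_1/\gamma\ge|E|_1/(2\gamma).$$
To conclude, note that $\sign E_0=(\sign a)I-(\sign b)\sign(W+W^\top)$.
\end{proof}

For $a\in\mathbb R^{nQ}$, let
$$d_m(a)=\min_{\|\beta\|\le\alpha}\|a-\vect(\bm S^m\beta)\|,\qquad q_{m,\lambda}(a)=a^\top B_{m,\lambda}a-\lambda\alpha^2 .$$
The function $d_m$ is $1$-Lipschitz, and $n\Delta(m)=\min_Rd_m(A_R\bar y)^2$.

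\begin{lemma}\label{lem:ridge}
Write $d=d_m(a)$ and $q_\lambda=q_{m,\lambda}(a)$. For all $\lambda>0$, we have $q_\lambda\le d^2$ and $\|B_{m,\lambda}a\|\le d+\sqrt{d^2-q_\lambda}$. For some $\lambda\ge\ell$, we have $q_\lambda\ge d^2-\ell\alpha^2$.
\end{lemma}

\begin{proof}
Let $\Phi=I_Q\otimes\bm S^m$. The number $q_\lambda$ is the minimum of the quadratic function $b\mapsto\|a-\Phi b\|^2+\lambda(\|b\|^2-\alpha^2)$, and the minimizer $b_\lambda$ satisfies $a-\Phi b_\lambda=B_{m,\lambda}a$. Evaluate this function at a point $b'$ of the ball that attains $d$. This gives $d^2\ge q_\lambda+\|\Phi(b'-b_\lambda)\|^2$, and the first two claims follow.

By Slater's condition, the minimum equals $d^2$ for some multiplier $\lambda_0\ge0$. Passing to $\lambda=\lambda_0+\ell$ lowers the function by at most $\ell\alpha^2$.
\end{proof}

\begin{proposition}\label{prop:cov}
If $C_0$ is large enough, then for $x\ge1$, with probability at least $1-Ce^{-x}$,
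$$|\langle\Pi M\Pi,\Gamma^*-\widehat\Gamma\rangle|\le C\epsilon(x)\|M\|_\op\qquad\text{for all matrices }M.$$
\end{proposition}

\begin{proof}
Let $E=\widehat\Omega-\Omega^*$, so that $\Gamma^*-\widehat\Gamma=\Gamma^*E\widehat\Gamma$. By Lemma \ref{lem:Pi},
$$|\langle\Pi M\Pi,\Gamma^*-\widehat\Gamma\rangle|\le|\Gamma^*\Pi M\Pi\widehat\Gamma|_\infty|E|_1\le C\|M\|_\op|E|_1/\ell .$$
It is thus enough to prove $|E|_1\le C\ell\epsilon(x)$. If $k_*\ge\sqrt n$, then $\ell\ge\sqrt n$ and $|E|_1\le Cn\le C\ell^2$. We may therefore assume $k_*<\sqrt n$, in which case $\ell\ge C_0k_*$. \\

\noindent\textit{\textbf{Step 1: The criterion at the true parameter.}} There are at most $C$ matrices $U=VTV'$ in the definition of $J$. Each has $\|U\|_\op\le Ck_*$ and $\|U\|\le C\sqrt{nk_*}$. Expand $y=\bar y+\xi$ and apply Lemmas \ref{lem:HW} and \ref{lem:Pi}. With probability at least $1-Ce^{-x}$,
$$J(\theta^*)\le C\big(k_*\ell+k_*\sqrt{\ell x}+\sqrt{nk_*x}+k_*x\big)\le C\ell\epsilon(x).$$

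\noindent\textit{\textbf{Step 2: Inversion.}} Fix $T\in\mathcal U$ and now let $U=\Omega^*T\widehat\Omega$. This is a combination of the matrices $VTV'$ with bounded coefficients. Since $J(\widehat\theta)\le J(\theta^*)$,
$$|\langle\Gamma^*\Pi^\perp U\Pi^\perp\widehat\Gamma,E\rangle|=|\langle U,\Pi^\perp(\Gamma^*-\widehat\Gamma)\Pi^\perp\rangle|\le CJ(\theta^*).$$
Moreover,
$$\Gamma^*\Pi^\perp U\Pi^\perp\widehat\Gamma=T-\Gamma^*(\Pi U+U\Pi-\Pi U\Pi)\widehat\Gamma .$$
We have $\|U\|_\rc\le Ck_*$, and Lemma \ref{lem:Pi} gives $|\Pi|_\infty\le C/\ell$ and $|\Pi U\Pi|_\infty\le Ck_*/\ell$. All entries of the last term are therefore at most $Ck_*/\ell$ in absolute value. By Lemma \ref{lem:U},
$$|E|_1\le CJ(\theta^*)+C(k_*/\ell)|E|_1 .$$
For $C_0\ge2C$, the last term can be absorbed in the left side, and Step 1 concludes.
\end{proof}

Let $\mathcal F=\{A_R^\top B_{m,\lambda}A_R:R\in\MQ,\ m\ge1,\ \lambda\ge\ell\}$. Its elements have operator norm at most $C$. For any matrix $F$, let $Z(F)=\langle\Pi F\Pi,\xi\xi^\top-\Gamma^*\rangle$.

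\begin{proposition}\label{prop:unif}
For $x\ge1$, with probability at least $1-Ce^{-x}$, all $F\in\mathcal F$ satisfy
$$|\langle F\Pi\bar y,\Pi\xi\rangle|\le C\sqrt{\epsilon(x)}\,(\|F\Pi\bar y\|+1),\qquad|Z(F)|\le C\epsilon(x).$$
\end{proposition}

\begin{proof}
\textit{\textbf{Step 1: A finite net.}} The resolvent identity gives
$$\|B_{m,\lambda}-B_{m',\lambda'}\|_\op\le\|K_m/\lambda-K_{m'}/\lambda'\|_\op.$$
Also $\|K_\infty-K_m\|_\op\le n\sum_{j>m}\nu_j^2\le Cn2^{-m}$ for $m\ge0$. Discretize $R$ and $1/\lambda$, and keep the orders $m\le C\log n$. This yields a subset of $\mathcal F$ with at most $n^C$ elements that is $n^{-2}$-dense in operator norm.

Apply Lemma \ref{lem:HW} to each element, with $x+C\log n$ in place of $x$, and use $\|\Pi F\Pi\|\le C\sqrt{n/\ell}$. The same lemma gives $\|\xi\|^2\le C(n+x)$. The discretization errors are then at most $C\sqrt x$ for the linear form and $Cx$ for $Z$. This proves the first bound for all $x\ge1$, and the second for $x\ge\log n$. \\

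\noindent\textit{\textbf{Step 2: The second bound for $1\le x\le\log n$.}} We have $\partial_uB_{m,u}=(B_{m,u}-B_{m,u}^2)/u$, $B_{0,u}=I$, and $B_{m,u}\to I$ as $u\to\infty$. Therefore
$$B_{m,\lambda}=I-\sum_{j=1}^m\int_\lambda^\infty D_{j,u}\frac{\mathrm du}u,\qquad D_{j,u}=(B_{j,u}-B_{j,u}^2)-(B_{j-1,u}-B_{j-1,u}^2).$$
The matrix $G=B_{j,u}-B_{j-1,u}=-B_{j,u}(K_j-K_{j-1})B_{j-1,u}/u$ is a difference of positive semidefinite contractions, so $\|G\|_\op\le1$. Its nuclear norm is at most $Qn\nu_j^2/u$, and hence so is $\|G\|^2$. From $D_{j,u}=(\frac12I-B_{j,u})G+G(\frac12I-B_{j-1,u})$ we deduce
$$\|D_{j,u}\|\le(Qn\nu_j^2/u)^{1/2},\qquad\|D_{j,u}\|_\op\le\min(1,\|D_{j,u}\|)\le(Qn\nu_j^2/u)^{1/4}.$$
With $\Lambda_0=I$, expanding $A_R$ gives
$$\sup_{F\in\mathcal F}|Z(F)|\le\sum_{a,b=0}^{Q^2}\Big(|Z(\Lambda_a^\top\Lambda_b)|+\sum_{j\ge1}\int_\ell^\infty|Z(\Lambda_a^\top D_{j,u}\Lambda_b)|\frac{\mathrm du}u\Big).$$
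The series $\sum\nu_j$ and $\sum\nu_j^{1/2}$ converge. By Minkowski's inequality and Lemma \ref{lem:HW}, the $L^x$ norm of the right side is at most $C[\sqrt{nx/\ell}+x+x(n/\ell)^{1/4}]$. This is at most $C\epsilon(x)$, because $x(n/\ell)^{1/4}\le n^{1/6}\log n\le C\ell$. Markov's inequality at order $x$ ends the proof.
\end{proof}

\begin{proposition}\label{prop:main}
If $C_0$ is large enough, then for $x\ge1$, with probability at least $1-Ce^{-x}$,
$$\tfrac12\Delta(m)-C\epsilon(x)/n\le\widehat\Delta(m)\le2\Delta(m)+C\epsilon(x)/n\qquad\text{for all }m\ge1.$$
\end{proposition}

\begin{proof}
Work on the events of Propositions \ref{prop:cov} and \ref{prop:unif}. Fix $m$ and $R$, and use the notation of Lemma \ref{lem:ridge} with $a=A_R\Pi\bar y$. For $F=A_R^\top B_{m,\lambda}A_R$, the expression in braces in \eqref{eq:stat} equals
$$\widehat q_\lambda=q_\lambda+2\langle F\Pi\bar y,\Pi\xi\rangle+Z(F)+\langle\Pi F\Pi,\Gamma^*-\widehat\Gamma\rangle .$$
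Since $\|F\Pi\bar y\|\le C\|B_{m,\lambda}a\|$, Lemma \ref{lem:ridge} gives
$$|\widehat q_\lambda-q_\lambda|\le C\sqrt{\epsilon(x)}\Big(d+\sqrt{d^2-q_\lambda}\Big)+C\epsilon(x)\le\tfrac14d^2+(d^2-q_\lambda)+C\epsilon(x).$$
Using the last claim of that lemma for the lower bound, we obtain
$$\tfrac34d^2-C\epsilon(x)\le\sup_{\lambda\ge\ell}\widehat q_\lambda\le\tfrac54d^2+C\epsilon(x).$$
Finally, $|d-d_m(A_R\bar y)|\le C\sqrt\ell$ by Lemma \ref{lem:Pi}. It remains to take the infimum over $R$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:upper}]
For $u\ge\tau$, let $x=c\psi(u)$. We may assume $x\ge1$, since otherwise the claimed bound is trivial. Then $\epsilon(x)\le(C_0^{-1}+c+\sqrt c)\,nu$. For $C_0$ large and $c$ small, the error term in Proposition \ref{prop:main} is at most $u/8$.

With $u=\tau$, we get $\widehat\Delta(m^*)\le\tau$, so $\widetilde m\le m^*$. With $m^*\ge2$ and $u=\Delta\ge4\tau$, we get $\widehat\Delta(m)\ge3\Delta/8>\tau$ for all $m<m^*$, so $\widetilde m\ge m^*$.
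\end{proof}

\section{Proof of Theorem \ref{th:minimax}}

All the lower bounds use Gaussian noise and the following design. Take $d$ disjoint groups of $r$ units, with $dr\le n/2$. Let $P=d+1$ and $h=(K_{\mathcal X}^2-1)^{1/2}$. The units of group $g$ have the path $(h\min(t,1-t)e_g,\,t)$, and the remaining units have the path $(0,t)$. All total variations are at most $K_{\mathcal X}$, and the rows of $\bm S^1$ are all equal. The coefficient $S^{(g,P)}$ is $h/4$ on group $g$ and $0$ elsewhere. Let $H$ be the orthogonal projector on the span of the group indicators, and let $\omega=1/(2Q)$.

\begin{lemma}\label{lem:design}
Let $f$ be an $n\times Q$ matrix with $Hf=f$. Then $f=\bm S^2\beta$ for some $\beta$ with $\|\beta\|^2=16\|f\|^2/(h^2r)$. Suppose that $\|W\|_\rc\le\omega$ and that $W$ does not link grouped units with ungrouped ones. Then condition iii holds for every $R^*\in\MQ$, and the model with signal $f$ has $n\Delta(1)\ge\|f\|^2/18$. If $W=0$, it has $n\Delta(1)\ge\|f\|^2/2$.
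\end{lemma}

\begin{proof}
For the first claim, use only the coefficients $S^{(g,P)}$. Next, $\|I-A_R\|_\rc\le1/2$ for all $R\in\MQ$, which gives iii. It also shows that $A_RA_{R^*}^{-1}\vect f$ has norm at least $\|f\|/3$, and this vector vanishes on the ungrouped units. A column that vanishes on half of the units keeps at least half of its squared norm when any constant is subtracted. Both bounds follow.
\end{proof}

\begin{proposition}\label{prop:low1}
Let $c_1=\alpha^2h^2/128$. For $2c_1/n\le\delta\le c_1$,
$$\mathcal E_{n,k}(\delta)\ge\tfrac14\exp\{-\min(4n\delta,\ 16n^2\delta^3/c_1)\}.$$
\end{proposition}

\begin{proof}
Take $W=0$, $R^*=0$, $\Sigma=I$, $d=\lfloor c_1/\delta\rfloor$ and $r=\lfloor n/(2d)\rfloor$. Then $n/4\le dr\le n/2$. Under $\Pp_0$ the signal is zero, so $m^*=1$. Under $\Pp_1$ its first column equals $\pm\sqrt{8\delta}$ on each group, with independent uniform signs, and all its other entries vanish. By Lemma \ref{lem:design}, every such signal satisfies $(\mathcal H_\alpha)$ and gives $m^*=2$ and $\Delta\ge\delta$.

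The second moment of the likelihood ratio under $\Pp_0$ is $\cosh(8r\delta)^d$. Hence
$$\mathrm{KL}(\Pp_1,\Pp_0)\le d\log\cosh(8r\delta)\le\min(4n\delta,\ 8n^2\delta^2/d),$$
where $d\ge c_1/(2\delta)$. The two errors of any test add up to at least $\frac12e^{-\mathrm{KL}(\Pp_1,\Pp_0)}$ (Tsybakov, 2009, Lemma 2.6).
\end{proof}

\begin{proposition}\label{prop:low2}
If $\min(k_*,\sqrt n)\ge C$ and $n\delta\le c\min(k_*,\sqrt n)$, then $\mathcal E_{n,k}(\delta)\ge2/5$.
\end{proposition}

\begin{proof}
Let $0<\rho\le1/2$ be a small constant. In each situation we build a model $\Pp_0$ with zero signal, and a mixture $\Pp_1$ of models with a random signal $f$. \\

\noindent\textit{\textbf{Situation 1: $Q=1$.}} Let $d=r=\min(k+1,\lfloor\sqrt{n/2}\rfloor)$. Put $W_{i,j}=\omega/(r-1)$ for distinct units of the same group, and $W_{i,j}=0$ otherwise. Let $\Sigma=1$. Under $\Pp_0$, take $R^*=\rho$. Under $\Pp_1$, take $R^*=0$ and $f\sim\mathcal N(0,vH)$, where $v=(1-\rho\omega)^{-2}-1$. Condition $(\mathcal H_1)$ holds in both cases.

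The two laws of $y$ are centered Gaussian, with covariances $(I-\rho W)^{-2}$ and $I+vH$. These matrices agree on the range of $H$ and on the ungrouped units. On the orthogonal complement, which has dimension $r(r-1)$, their ratio is $(1+\rho\omega/(r-1))^2$. Thus $\mathrm{KL}(\Pp_1,\Pp_0)\le C\rho^2$. Moreover, $\|f\|^2/v$ has the $\chi^2_r$ distribution. \\

\noindent\textit{\textbf{Situation 2: $Q\ge2$.}} Let $q$ be the largest prime such that $q+1\le k$ and $r:=q^2+q+1\le\sqrt{n/2}$. By Bertrand's postulate, $r\ge c\min(k^2,\sqrt n)$. Let $d=r-1$, which is even, and arrange the groups in pairs. In each pair, identify one group with the points and the other with the lines of the projective plane over $\mathbb F_q$. Put $W_{i,j}=W_{j,i}=\omega/(q+1)$ when the point $i$ lies on the line $j$. Set
$$a=\frac{\omega^2q}{(q+1)^2},\qquad b=\frac{\omega^2r}{(q+1)^2}\in[3\omega^2/4,\ \omega^2].$$
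Match the ungrouped units in pairs with symmetric weight $\sqrt a$, leaving one unit isolated if $n$ is odd. All other weights are zero.

Suppose first that $n$ is even. Each point lies on $q+1$ lines, two distinct points lie on exactly one common line, and the dual statements hold. Therefore
$$W^2=aI+bH.$$
Under $\Pp_0$, take $R^*=0$ and $\Sigma=I$, so that $y\sim\mathcal N(0,I)$. Under $\Pp_1$, with $D=e_1e_1^\top+e_2e_2^\top$ and $v=\rho^2b$, take
$$R^*=\rho(e_1e_2^\top-e_2e_1^\top),\qquad\Sigma=I+\rho^2aD,\qquad\vect f\sim\mathcal N(0,vD\otimes H).$$
Since $R^*$ is skew-symmetric and $W$ is symmetric,
$$A_{R^*}A_{R^*}^\top=I+\rho^2D\otimes W^2=\Sigma\otimes I_n+vD\otimes H .$$
The right side is the covariance of $\vect(f+\bm\varepsilon)$. Hence $y\sim\mathcal N(0,I)$ under $\Pp_1$ as well. If $n$ is odd, the two laws differ only at the isolated unit, which is independent of the others, so $\mathrm{KL}(\Pp_1,\Pp_0)\le C\rho^2$. Here $\|f\|^2/v$ has the $\chi^2_{2(r-1)}$ distribution. \\

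In both situations $r$ is large, so Chebyshev's inequality gives $vr/2\le\|f\|^2\le3vr$ with probability at least $9/10$. Fix $\rho$ so small that $48v\le\alpha^2h^2$ and, by Pinsker's inequality, that the total variation distance between $\Pp_0$ and $\Pp_1$ is at most $1/10$. By Lemma \ref{lem:design}, with probability at least $9/10$ the random model satisfies all the assumptions, with $m^*=2$ and $n\Delta\ge vr/36\ge n\delta$. It follows that $2\mathcal E_{n,k}(\delta)\ge1-1/10-1/10$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:minimax}]
The function $\mathcal E_{n,k}$ is nonincreasing. If $k_*\le n^{1/3}$, part (i) follows from Proposition \ref{prop:low1} applied at $\delta=cn^{-2/3}$. Otherwise it follows from Proposition \ref{prop:low2}.

In part (ii), the lower bound is Proposition \ref{prop:low1}. For the upper bound, the stated $\ell$ and $\tau$ satisfy the conditions of Theorem \ref{th:upper}, and $\psi(\Delta)\ge\psi(\tau)\ge c\min(n\delta,n^2\delta^3)$. This minimum is large when $\delta\ge C\delta_n$, so the prefactors can be absorbed in the exponents.
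\end{proof}

\section{Proof of Theorem \ref{th:iid}}

We use three known inequalities, whose constants are universal.

\begin{lemma}[Tropp, 2015, Theorem 7.7.1]\label{lem:tropp}
Let $M_i$ be independent centered symmetric matrices with $\|M_i\|_\op\le b$ and $\sum_i\E M_i^2\preceq V$. Put $v=\|V\|_\op$. For $u\ge\sqrt v+b/3$,
$$\Pp\Big(\Big\|\sum_iM_i\Big\|_\op\ge u\Big)\le8\,\frac{\Tr V}v\exp\Big(-\frac{u^2/2}{v+bu/3}\Big).$$
\end{lemma}

\begin{lemma}[Talagrand, 1995; see also Meckes, 2004]\label{lem:tal}
Let $\Phi\ge0$ be a convex $1$-Lipschitz function of independent Euclidean random vectors, each of norm at most $1$. Then $\Phi$ is sub-Gaussian around its median, with a universal constant. Consequently, for $x\ge1$, we have $|\Phi-(\E\Phi^2)^{1/2}|\le C\sqrt x$ with probability at least $1-Ce^{-x}$.
\end{lemma}

\begin{lemma}[de la Peña and Montgomery-Smith, 1995, Theorem 1]\label{lem:dec}
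Let $(\mathcal X_i')$ be an independent copy of an independent sequence $(\mathcal X_i)$, and let the functions $g_{i,j}$ take values in a Banach space. For $u>0$,
$$\Pp\Big(\Big\|\sum_{i\ne j}g_{i,j}(\mathcal X_i,\mathcal X_j)\Big\|\ge Cu\Big)\le C\,\Pp\Big(\Big\|\sum_{i\ne j}g_{i,j}(\mathcal X_i',\mathcal X_j)\Big\|\ge u\Big).$$
\end{lemma}

Write $f_i=(S^{m^*}(\mathcal X_i)\beta^*)^\top$ and $\phi_i=S^{m^*-1}(\mathcal X_i)^\top$. For a given $R$, let $G=A_RA_{R^*}^{-1}$, with $Q\times Q$ blocks $G_{i,j}$ indexed by units. Then $\|G\|_\rc\le C$, and the residual of unit $i$ in \eqref{eq:gap} at order $m^*-1$ is $\sum_jG_{i,j}f_j-\beta^\top\phi_i$.

\begin{proposition}\label{prop:iid}
If $n\overline\Delta\ge n^{1/3}$, then $\Pp(\Delta<\overline\Delta/8)\le Ce^{-cn\overline\Delta}$.
\end{proposition}

\begin{proof}
Since $\overline\Delta\le C$, we may assume that $n$ is large. Fix $R$, and let $\bm Z$ and $\bm U$ have rows $z_i^\top$ and $u_i^\top$, where
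$$z_i=\begin{pmatrix}G_{i,i}f_i+\sum_{j\ne i}G_{i,j}\E f_j\\ \phi_i\end{pmatrix},\qquad u_i=\sum_{j\ne i}G_{i,j}(f_j-\E f_j).$$
The residual matrix is $\bm Zb+\bm U$, where $b=(I_Q,-\beta^\top)^\top$ has norm at most $C$. The $z_i$ are independent and bounded by $C$, and $u_i$ is centered and independent of $z_i$. With $\Xi=\E\bm Z^\top\bm Z$ and $v=\E\|\bm U\|^2$, this gives
$$\|\Xi^{1/2}b\|^2+v=\E\|\bm Zb+\bm U\|^2\ge n\overline\Delta.$$
Let $t\ge C$ and $N=(\Xi+tI)^{-1/2}$. We claim that, with probability at least $1-Cne^{-ct}$,
\begin{equation}\label{eq:three}
\|N(\bm Z^\top\bm Z-\Xi)N\|_\op\le\tfrac12,\qquad\|\bm U\|^2\ge v/2-Ct,\qquad\|N\bm Z^\top\bm U\|^2\le C(t+v/t).
\end{equation}
The first bound follows from Lemma \ref{lem:tropp}: the summands have norm at most $C/t$, and we may take $V=(C/t)(N\Xi N+e_1e_1^\top)$. The second follows from Lemma \ref{lem:tal}, applied to $\|\bm U\|$ as a function of the $f_j$.

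For the third, Lemma \ref{lem:dec} allows us to replace $\bm Z$ by a copy $\bm Z'$ independent of $\bm U$. For a deterministic matrix $M$, define the seminorm $\Psi(M)=(\E\|NM^\top\bm U\|^2)^{1/2}$. As $\E\bm U\bm U^\top\preceq CI$, we have $\Psi(M)\le C\|MN\|\le C\|M\|$. The $\phi_i$ have a common mean, so $(\E\bm Z)N$ has rank at most $Q+1$. Its operator norm is at most $1$. Hence
$$\E\Psi(\bm Z')^2=\Psi(\E\bm Z)^2+\sum_i\E\|N(z_i-\E z_i)\|^2\,\E\|u_i\|^2\le C(1+v/t).$$
Lemma \ref{lem:tal} gives $\Psi(\bm Z')^2\le C(t+v/t)$, and the first bound in \eqref{eq:three} gives $\|\bm Z'N\|_\op\le2$. Conditionally on such a $\bm Z'$, Lemma \ref{lem:tal} gives $\|N\bm Z'^\top\bm U\|\le\Psi(\bm Z')+C\sqrt t$. Each of these statements fails with probability at most $Cne^{-ct}$, which proves the claim.

On the event \eqref{eq:three}, for all $\|\beta\|\le\alpha$,
\begin{align*}
\|\bm Zb+\bm U\|^2&\ge\tfrac12\|N^{-1}b\|^2-t\|b\|^2-2\|N^{-1}b\|\,\|N\bm Z^\top\bm U\|+\|\bm U\|^2\\
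&\ge\tfrac14\|N^{-1}b\|^2+v/2-C(t+v/t)\ \ge\ n\overline\Delta/4-Ct .
\end{align*}
Take $t=cn\overline\Delta$, with $c$ so small that the right side is at least $n\overline\Delta/5$. Apply a union bound over a grid of mesh $1/n$ for $R$. Moving $R$ to the grid changes the norm of the residual by at most $C/\sqrt n$. Thus $\Delta\ge\overline\Delta/8$ outside an event of probability $n^Ce^{-cn\overline\Delta}$. The factor $n^C$ is absorbed because $n\overline\Delta\ge n^{1/3}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:iid}]
Part (i) follows from Proposition \ref{prop:iid} and from Theorem \ref{th:upper} on the event $\Delta\ge\overline\Delta/8$.

For part (ii), let $(R,\beta)$ attain $\overline\Delta$. Put $\bar G=n^{-1}\sum_iG_{i,i}$ and $G^0=G-\bar G\otimes I_n$. Independence and centering give
$$\overline\Delta=\E\|\bar Gf_1-\beta^\top\phi_1\|^2+\frac1n\sum_{i,j}\E\|G^0_{i,j}f_1\|^2\ge\E\|\bar Gf_1-\beta^\top\phi_1\|^2+\frac{v_*}n\|G^0\|^2 .$$
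Since $W$ has zero diagonal, the diagonal blocks of $A_R=GA_{R^*}$ read $I_Q=\bar G+(G^0A_{R^*})_{i,i}$. Hence $\|\bar G-I_Q\|^2\le C\|G^0\|^2/n$. As $f_1$ is bounded and $v_*\le C$, we obtain $v_*\E\|f_1-\beta^\top\phi_1\|^2\le C\overline\Delta$. Finally, choosing $(R^*,\beta)$ in the definition of $L$ gives $L(m^*-1)-\sigma^2\le\E\|f_1-\beta^\top\phi_1\|^2$.
\end{proof}

\end{document}
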